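# On the Exact Price of Fairness in Penalized Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the penalized multi-armed bandit of Fang, Li and Samorodnitsky, an arm should receive its quota of pulls whenever its sub-optimality gap is at most its penalty rate. Their algorithm has gap-free regret $O(\sqrt{T\log T})$, and the quota deficit of such an arm obeys a gap-dependent $O(\log T)$ bound. We determine how far these two guarantees can be improved. The regret can be lowered to $O(\sqrt T)$, and the expected deficit can be lowered to $2$ on all instances, but not by the same policy. If the expected maximal deficit must be at most $D=o(T)$, the minimax regret for sub-Gaussian rewards is
$$(1+o(1))\,C(\tau)\sqrt{2T\log(T/D)},$$
where $C(\tau)$ is an explicit function of the quotas. We then ask whether it is cheaper to check the quotas only at the horizon. With at most six arms, the leading constant never changes. For every number of arms from seven on, there are quotas for which it is strictly smaller. The saving is at most a factor $\sqrt2$, and this factor is sharp.

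## 1 Introduction

In a stochastic multi-armed bandit (MAB), a learner pulls one of $K$ arms in each of $T$ rounds and tries to earn almost as much as the best arm would. The optimal regret has order $\log T$ on a fixed instance (Lai and Robbins, 1985) and order $\sqrt{KT}$ in the worst case. The upper confidence bound (UCB) algorithm of Auer et al. (2002) loses a factor $\sqrt{\log T}$ in the worst case. Audibert and Bubeck (2009) showed that this loss is avoidable.

Many applications also restrict how the pulls are shared. Joseph et al. (2016) forbid favoring a worse arm over a better one. Li et al. (2019), Patil et al. (2020) and Claure et al. (2020) require every arm to receive a prescribed fraction of the rounds. Fang, Li and Samorodnitsky (2022), abbreviated FLS below, replace this requirement by a penalty. Arm $k$ has a quota $\tau_k$, and the learner pays $A_k$ for each pull by which it falls short of $\tau_kT$. The optimal allocation honors the quota of an arm whose gap is at most $A_k$ and abandons the other arms. Thus the set of arms that ought to be treated fairly is itself unknown.

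FLS give two kinds of guarantee for their hard-threshold UCB algorithm. Its penalized regret is $O(\sqrt{KT\log T})$, against a lower bound of order $(1-\sum_k\tau_k)\sqrt{KT}$ (their Theorems 4.5 and 4.8). The expected maximal deficit of an arm that ought to be served is $O(\log T)$, with a coefficient that diverges as the gap approaches the penalty rate (their Theorem 4.3). This leaves two questions. Can the logarithm in the regret be removed? Can the fairness guarantee be made gap-free, as the regret guarantee is?

We show that either improvement is possible, that they are incompatible, and we find their trade-off including its leading constant. We also compare the two notions of fairness that appear in FLS, namely fairness at every round and fairness at the horizon. They have the same price for up to six arms. From seven arms on, the second can be cheaper, by a factor whose supremum is exactly $\sqrt2$. The policies that realize this saving first make it inevitable that some quota will be missed, and only afterwards decide which one.

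Trade-offs between worst-case regret and a second objective are known for regret against a favored arm (Lattimore, 2015), a reward floor (Wu et al., 2016), regret tails (Simchi-Levi et al., 2023) and the variability of pull counts (Chen and Lu, 2026). These results identify rates rather than leading constants, and they do not involve quotas. Kalvit and Zeevi (2021) obtain sharp asymptotics at the scale $\sqrt{T\log T}$ for two-armed UCB, whereas our lower bounds apply to all fair policies. To our knowledge, no earlier lower bound links penalized regret to the deficit.

**Notations.** We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $[K]=\{1,\dots,K\}$. Logarithms are natural. Unless stated otherwise, constants in $O(\cdot)$ depend only on $K$, the quotas and the penalty rates.

## 2 The Penalized Regret under Gap-free Fairness

Fix $K\ge2$, penalty rates $A_k\in(0,1)$, and quotas $\tau_k>0$ with slack $c_0=1-\sum_k\tau_k>0$. An *instance* gives each arm $k$ independent, identically distributed rewards $X$ with mean $\mu_k\in[0,1]$ and $\mathbb Ee^{\lambda(X-\mu_k)}\le e^{\lambda^2/2}$ for all real $\lambda$. This covers rewards in $[0,1]$ and Gaussian rewards of variance one. A policy $\pi$ may be randomized and may know $T$. It pulls arm $\pi_t$ in round $t$, and $N_k(t)$ counts its pulls of arm $k$ up to that round.

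Let $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$ and $G_k=\Delta_k-A_k$. The penalized regret of FLS is
$$R_\pi(T)=\sum_k\mathbb E\Big[\Delta_kN_k(T)+A_k(\tau_kT-N_k(T))^+-\min(\Delta_k,A_k)\tau_kT\Big].$$
With $N=N_k(T)$, the expression in brackets equals
$$G_k^+\min(N,\tau_kT)+\Delta_k(N-\tau_kT)^++G_k^-(\tau_kT-N)^+. \tag{1}$$
In particular,
$$R_\pi(T)\ge\sum_kG_k^+\,\mathbb EN_k(T). \tag{2}$$

Call arm $k$ *protected* if $G_k\le0$. These are the optimal and critical arms of FLS. A policy is **any-round $D$-fair** if, on every instance, every protected arm satisfies
$$\mathbb E\max_{t\le T}(\tau_kt-N_k(t))^+\le D.$$
It is **terminally $D$-fair** if, on every instance, every protected arm satisfies
$$\mathbb E(\tau_kT-N_k(T))^+\le D.$$
Let $\mathcal R_{\rm any}(T,D)$ and $\mathcal R_{\rm end}(T,D)$ be the infimum of the worst-case regret over these two classes of policies. Clearly $\mathcal R_{\rm end}\le\mathcal R_{\rm any}$.

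For distinct arms $j$ and $k$, define
$$s_j=\tau_j+c_0,\qquad b_{jk}=\sqrt{\frac1{s_j}+\frac1{\tau_k}},\qquad C_j=\sum_{k\ne j}\tau_kb_{jk}.$$
Here $s_j$ is the largest share that arm $j$ can receive while all other quotas are met. Our constant is
$$C(\tau)=\max_jC_j=\max_j\sum_{k\ne j}\sqrt{\tau_k+\frac{\tau_k^2}{\tau_j+c_0}}. \tag{3}$$
A termwise comparison shows that $C_j>C_i$ whenever $\tau_j<\tau_i$. So the maximum is attained at an arm with the smallest quota.

## 3 A Reserved-Round Dismissal Algorithm

We use the following theorem of Tijdeman (1980). Given positive weights summing to one on a finite alphabet, there is an infinite sequence in which the count of each letter, in each prefix, differs by less than one from its weight times the prefix length.

Apply it to the letters $0,1,\dots,K$ with weights $c_0,\tau_1,\dots,\tau_K$. Call the sequence $(\omega_t)$, and let $n_k(t)=\#\{u\le t:\omega_u=k\}$. Round $t$ is reserved for arm $\omega_t$, and is free if $\omega_t=0$.

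For $k=0,\dots,K$, let $S_k(t)$ be the total reward collected in the rounds $u\le t$ with $\omega_u=k$, whichever arms were pulled in them. The evidence of arm $j$ against arm $k$ is
$$Z_{jk}(t)=\frac{S_0(t)+S_j(t)}{s_j}-\frac{S_k(t)}{\tau_k}-A_kt .$$
Put $\kappa=3/\min_k\tau_k$.

> **Algorithm 1.** Input: horizon $T$ and level $\ell\ge1$. Initially all arms are active, and the leader is $J_0=1$. In each round $t=1,\dots,T$:
>
> 1. If $\omega_t$ is an active arm, pull it (a *quota pull*). Otherwise pull $J_{t-1}$ (a *leader pull*).
> 2. Permanently dismiss every active arm $k$ for which some $j\in[K]\setminus\{k\}$ has
> $$Z_{jk}(t)\ge\kappa+\min\Big\{\sqrt{2\ell(b_{jk}^2T+\kappa^2)},\ \kappa\sqrt{2t(\ell+2\log T)}\Big\}. \tag{4}$$
> 3. Let $J_t$ maximize $S_k(t)/\tau_k$ over the active arms. If none is active, let $J_t=1$.

The first term in the minimum determines the worst-case regret. The second keeps the gap-dependent regret logarithmic.

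Reserved rounds were used for hard quotas by Claure et al. (2020), and permanent elimination is standard (Even-Dar et al., 2006). The feature needed here is that $Z_{jk}$ pools the free rounds with those of arm $j$. This is safe because no round has mean reward above $\mu^*$. It is efficient because the free rounds go to nearly optimal arms.

## 4 Theoretical Analysis

In asymptotic statements, $T\to\infty$ with $K$, the quotas and the penalty rates fixed. The tolerance $D=D_T$ is any sequence with $D\ge2$ and $D=o(T)$. We write
$$L=\log(T/D).$$

### 4.1 Regret Analysis: Upper Bounds

**Theorem 4.1.** *Let $2\le D\le T$, and run Algorithm 1 with $\ell=\log(4KT/D)$.*

*a. The algorithm is any-round $D$-fair.*

*b. Uniformly over instances, $R_\pi(T)\le C(\tau)\sqrt{2T\log(T/D)}+O(\sqrt T)$.*

*c. On each fixed instance, $R_\pi(T)=O(\log T)$, with a constant depending on the instance.*

The choice $D=2$ replaces the gap-dependent $O(\log T)$ maximal deficit of FLS by the number $2$, and keeps the order in $T$ of both their regret bounds. The choice $D=T$ removes the logarithm from the gap-free regret.

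### 4.2 Regret Analysis: Lower Bounds

**Any-round Fairness.** The leading term in Theorem 4.1(b) is optimal for every sublinear tolerance.

**Theorem 4.2.** *For all $K\ge2$, all quotas and all penalty rates,*
$$\mathcal R_{\rm any}(T,D)=(1+o(1))\,C(\tau)\sqrt{2TL}.$$

For example, allowing a deficit $T^\beta$ with $0<\beta<1$, instead of $2$, only multiplies the minimax regret by $\sqrt{1-\beta}+o(1)$.

**Terminal Fairness.** Let $\underline C$ and $\overline C$ be the lower and upper limits of $\mathcal R_{\rm end}(T,D)/\sqrt{2TL}$.

**Theorem 4.3.** *We always have $C(\tau)/\sqrt2\le\underline C\le\overline C\le C(\tau)$. Moreover, $\underline C=\overline C=C(\tau)$ in each of the following cases:*

*a. $K\le6$;*

*b. all quotas are equal;*

*c. $c_0\ge1/2$.*

The lower bounds in Theorems 4.2 and 4.3 use only Gaussian instances of variance one, both for the fairness requirement and for the regret.

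**Tightness of Theorem 4.3.** Neither the number six nor the factor $\sqrt2$ can be improved.

**Theorem 4.4.** *The following examples work for all penalty rates in $(0,1)$ and all tolerances $2\le D=o(T)$.*

*a. For every $K\ge7$, there are quotas with $\overline C<C(\tau)$.*

*b. For every $\epsilon>0$, there are $K$ and quotas with $\overline C\le(1/\sqrt2+\epsilon)\,C(\tau)$.*

For seven arms, one can take $\tau=\frac1{421}\,(400,4,4,4,4,4,\frac12)$.

### 4.3 Regret Analysis: Margins and Bounded Rewards

The upper bounds of FLS concern rewards in $[0,1]$, and their fairness results assume a margin between $A_k$ and $\Delta_k$. The next result shows, without asymptotics, that the conflict persists in that setting.

**Theorem 4.5.** *Let $\gamma\ge0$ and $2\le D\le T$, and read division by $\gamma=0$ as $+\infty$.*

*a. Put $\alpha=(1-\max_kA_k)/4$ and $L_k=\log(\tau_kT/(8D))$. Assume that $\gamma\le\min(\alpha,\min_kA_k)$ and that $0<L_k\le\alpha^2\tau_kT$ for all $k$. Suppose that, on every Bernoulli instance, $\pi$ gives expected terminal deficit at most $D$ to every arm with $A_k-\Delta_k\ge\gamma$. Then for each $j$, some Bernoulli instance has*
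$$R_\pi(T)\ge\frac{\alpha}{16}\sum_{k\ne j}\min\Big\{\sqrt{\tau_kTL_k},\ \frac{L_k}{\gamma}\Big\}.$$

*b. Put $\ell_0=\log(4KT/D)$. With a suitable level $\ell$, Algorithm 1 gives expected maximal deficit at most $D$ to every arm with $A_k-\Delta_k\ge\gamma$, on every instance, and*
$$R_\pi(T)=O\Big(\sqrt T+\min\Big\{\sqrt{T\ell_0},\ \frac{\ell_0}{\gamma}\Big\}\Big).$$

For bounded $D$, regret $O(\sqrt T)$ is therefore possible exactly when $\gamma=\Omega(\log T/\sqrt T)$. The hypotheses of FLS involve the smaller scale $\sqrt{\log T/T}$. If bounded deficits are required down to that scale, the order $\sqrt{T\log T}$ cannot be improved. At $\gamma=0$ and for large $T$, part (a) matches the term $\sqrt{T\log T}\sum_k\sqrt{\tau_k}$ of their upper bound, up to a factor depending only on $\max_kA_k$.

## 5 Comments on the Results

**On the hard-threshold index.** The algorithm of FLS is not $D$-fair for any $D=o(T)$, so a different algorithm is needed. Its index is the UCB index plus $A_k$ when arm $k$ is below quota. Take two arms with deterministic rewards, $\Delta_2=A_2$ and $\tau_2=3/4$. After initialization, arm 2 can have the largest index only when $N_2\le N_1$. Its terminal deficit is thus at least $T/4-1$.

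**On the boundary case.** Our lower bounds do not depend on counting arms with $\Delta_k=A_k$ as protected. For fixed $T$, expected deficits are continuous in the Gaussian means. A uniform bound for $\Delta_k<A_k$ therefore extends to the boundary.

**On the slack.** The lower bound of FLS vanishes as $c_0\to0$. Under gap-free fairness, little slack can instead make the problem much harder. If $K=2$ and $\tau_1=c_0=\epsilon$, then $C(\tau)\sim(2\epsilon)^{-1/2}$ as $\epsilon\to0$. Dismissing arm 2 requires samples of arm 1, and few are available while arm 2 is being served.

**Highlight of the proof.** Before withholding a quota, a fair policy needs a log-likelihood ratio of about $L$ against every instance that protects the arm. Until the first quota is withheld, the best arm $j$ has at most about $s_jT$ samples, and the arm $k$ in question has at most $\tau_kT$. So values of $G_k$ below $b_{jk}\sqrt{2L/T}$ cannot be certified. This gives (3).

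Under terminal fairness, the learner may pull arm $j$ more than $s_jT$ times before deciding whose pulls to withhold. To analyze this, we run the policy in an artificial environment where the mean of arm $j$ changes after about $s_jT$ pulls. For a suitable change, an extra pull of $j$ gives no evidence against one particular arm. Against each of the other $K-2$ arms, it is worth less than a quarter of a pull of that arm. Each extra pull of $j$ must be taken from some other arm, so the exchange can pay only if $(K-2)/4>1$.

**How the saving is realized.** The policies in Theorem 4.4 draw an extra block from the apparently best arm. If the block looks as expected, they dismiss one arm with a large quota. If it looks much worse, they dismiss a group of arms with small quotas instead. The second outcome is so unlikely under every instance protecting a member of that group that it fits within the allowed error probability. Either outcome frees the rounds spent on the block.

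## 6 Conclusion

We have found the exact first-order trade-off between penalized regret and gap-free any-round fairness. Terminal fairness has the same price for up to six arms. With more arms it can be cheaper, by a factor of at most $\sqrt2$, which is sharp. Two constants remain undetermined: the terminal constant for general quotas with $K\ge7$, and the leading constant when rewards are restricted to $[0,1]$, where we obtain only the order.

## Overview of Appendix

Appendix A analyzes Algorithm 1. Appendix B proves Theorems 4.2 and 4.3. Appendix C constructs the policies and examples of Theorem 4.4. Appendix D proves Theorem 4.5.

## A Proof of the Upper Bounds

We first analyze Algorithm 1 for an arbitrary $\ell\ge1$. Let $\xi_t$ be the reward in round $t$ minus $\mu_{\pi_t}$. For $j\ne k$, set
$$M_{jk}(t)=\sum_{u\le t}\beta_u\xi_u,\qquad \beta_u=\frac{\mathbf 1\{\omega_u\in\{0,j\}\}}{s_j}-\frac{\mathbf 1\{\omega_u=k\}}{\tau_k}.$$
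The weights are deterministic, with $|\beta_u|\le\kappa$ and $\sum_{u\le T}\beta_u^2\le b_{jk}^2T+\kappa^2$. For each $\lambda$, the process
$$\exp\Big(\lambda M_{jk}(t)-\frac{\lambda^2}2\sum_{u\le t}\beta_u^2\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $e^x$ with probability at most $e^{-x}$.

Let $\Lambda_j(t)\ge0$ be the sum of $\Delta_{\pi_u}$ over the rounds $u\le t$ with $\omega_u\in\{0,j\}$. Up to and including the round in which $k$ is dismissed, the discrepancy bound for $(\omega_t)$ gives
$$\big|Z_{jk}(t)-G_kt-M_{jk}(t)+\Lambda_j(t)/s_j\big|\le\frac2{s_j}+\frac1{\tau_k}\le\kappa. \tag{5}$$

**Step 1: dismissal of a protected arm.** Let $G_k\le0$, and put $a=\sqrt{2\ell(b_{jk}^2T+\kappa^2)}\ge\sqrt{\ell T}$. If $j$ causes the dismissal of $k$ in round $t$, then (4) and (5) imply
$$M_{jk}(t)\ge\kappa\sqrt{2t(\ell+2\log T)}\qquad\text{or}\qquad M_{jk}(t)\ge a+G_k^-t.$$
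The first event has probability at most $e^{-\ell}T^{-2}$ for each $t$. For the second, apply Ville's inequality with $\lambda=a/(b_{jk}^2T+\kappa^2)$, and again with $\lambda=2G_k^-/\kappa^2$. Summing over $j$ gives
$$\mathbb P(k\text{ is dismissed})\le(K-1)\Big[\min\big\{e^{-\ell},\,e^{-2G_k^-\sqrt{\ell T}/\kappa^2}\big\}+\frac{e^{-\ell}}T\Big]. \tag{6}$$
Since $xe^{-cx}\le1/c$, we get $TG_k^-\,\mathbb P(k\text{ is dismissed})=O(\sqrt T)$ uniformly over instances. On a fixed instance this quantity is $O(1)$.

**Step 2: the leader.** Fix an optimal arm $i$. It has $G_i^-=A_i>0$, so (6) shows that it is dismissed with probability $O(1/T)$. Every arm $k$ that is active after round $t$ satisfies
$$\Big|\frac{S_k(t)}{\tau_kt}-\mu_k\Big|\le\varepsilon_k(t):=\frac{1+\big|\sum_{u\le t,\ \omega_u=k}\xi_u\big|}{\tau_kt}.$$
Hence $\Delta_{J_t}\le2\max_k\varepsilon_k(t)$ while $i$ is active, and
$$\mathbb E\Delta_{J_t}=O(t^{-1/2}),\qquad 1\le t\le T. \tag{7}$$
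Let $\Lambda=\sum_{t=0}^{T-1}\Delta_{J_t}$. Then $\Lambda_i(t)\le\Lambda$ and $\mathbb E\Lambda=O(\sqrt T)$. On a fixed instance, $2\max_k\varepsilon_k(t)$ reaches the smallest positive gap with probability exponentially small in $t$. There we have $\mathbb E\Lambda=O(1)$.

**Step 3: unprotected arms.** Put
$$W=\kappa+\Lambda/c_0+\max_{j\ne k}\max_{t\le T}|M_{jk}(t)|.$$
Doob's inequality gives $\mathbb EW=O(\sqrt T)$. Whenever (5) applies,
$$Z_{jk}(t)\le G_kt+W\ \text{ for all }j\ne k,\qquad Z_{ik}(t)\ge G_kt-W\ \text{ if }k\ne i. \tag{8}$$

Let $G_k>0$. Let $\sigma_k$ be the round in which $k$ is dismissed, or $T$ if there is none. The number $U_k$ of its quota pulls is at most $\tau_k\sigma_k+1$. Condition (4) fails at $t=\sigma_k-1$, so
$$G_k(\sigma_k-1)\le\kappa+\sqrt{2\ell(b_{ik}^2T+\kappa^2)}+W.$$
Summing over these arms,
$$\sum_kG_k^+\,\mathbb EU_k\le C(\tau)\sqrt{2\ell T}+O(\sqrt{T+\ell}). \tag{9}$$

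Using the other term in (4) gives
$$G_k(\sigma_k-1)\le2\kappa+\kappa\sqrt{2\sigma_k(\ell+2\log T)}+\Lambda/c_0+\max_{t\le\sigma_k}|M_{ik}(t)|.$$
By Doob's inequality, the last term has expectation at most $2\kappa\sqrt{\mathbb E\sigma_k}$. Taking expectations and using Jensen's inequality shows that $\mathbb E\sigma_k=O(\ell+\log T)$ on a fixed instance.

**Step 4: regret decomposition.** Consider any policy whose pulls are divided into quota pulls and leader pulls. Suppose arm $k$ has $U_k\le\tau_kT+1$ quota pulls, and $N_k(T)\ge\tau_kT-1$ unless it is dismissed. The sum of the first two terms in (1) has slope at most $\Delta_k$ as a function of $N$. At $N=U_k$ it is at most $G_k^+U_k+1$. Therefore
$$R_\pi(T)\le\sum_kG_k^+\mathbb EU_k+\mathbb E\sum_{\text{leader pulls }t}\Delta_{\pi_t}+T\sum_kG_k^-\,\mathbb P(k\text{ is dismissed})+2K. \tag{10}$$
For Algorithm 1, Steps 1–3 now yield
$$R_\pi(T)\le C(\tau)\sqrt{2\ell T}+O(\sqrt{T+\ell}), \tag{11}$$
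and $R_\pi(T)=O(\ell+\log T)$ on a fixed instance.

**Proof of Theorem 4.1.** An arm that is never dismissed has deficit below one in every round. By (6), the expected maximal deficit of a protected arm is at most $1+2KTe^{-\ell}=1+D/2\le D$. Parts (b) and (c) follow from Step 4, because $\ell=\log(T/D)+\log(4K)$. ∎

## B Proof of the Lower Bounds

Put $\eta=\sqrt{2L/T}$. Then $L\to\infty$, $\eta\to0$ and $\eta T=\sqrt{2TL}$.

In a *Gaussian environment*, the $i$th pull of arm $k$ returns an independent $\mathcal N(m_{k,i},1)$ reward. The means may depend on $i$. Every policy can be run in such an environment, although its guarantees apply only to instances.

The following lemma is the change-of-measure argument of Lai and Robbins (1985). Reference paths whose means vary over time also appear in lower bounds for fixed-budget best-arm identification (Komiyama et al., 2022).

**Lemma B.1.** *Let $Q$ and $Q'$ be Gaussian environments with $|m_{k,i}-m'_{k,i}|\le B\eta$ for all $k,i$. Let $\sigma\le T$ be a stopping time, and put*
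$$I=\frac1{\eta^2T}\sum_k\sum_{i\le N_k(\sigma)}(m_{k,i}-m'_{k,i})^2.$$
*Let $\zeta>0$. If the event $E$ is determined by time $\sigma$ and $I\le1-\zeta$ on $E$, then*
$$Q(E)\le e^{(1-\zeta/2)L}\,Q'(E)+\frac{8B^2}{\zeta^2L}.$$

*Proof.* The log-likelihood ratio of $Q$ to $Q'$ at time $\sigma$ is $LI+M$. Here $M$ is the value of a stopped $Q$-martingale, with $\mathbb E_QM^2\le TB^2\eta^2=2B^2L$. By Chebyshev's inequality, $Q(M>\zeta L/2)\le8B^2/(\zeta^2L)$. On the rest of $E$, the likelihood ratio is at most $e^{(1-\zeta/2)L}$. ∎

In particular, for fixed $B$ and $\zeta$, the bound $Q'(E)=O(e^{-L})$ implies $Q(E)\to0$, uniformly over policies.

**Lemma B.2.** *Fix $j$ and write $s=s_j$. For $k\ne j$, let $a_k,w_k>0$ satisfy $sa_k^2+\tau_kw_k^2=1$. Put $V=\sum_{k\ne j}\tau_k(a_k+w_k)$.*

*(i) We have $\liminf\mathcal R_{\rm any}(T,D)/\sqrt{2TL}\ge V$.*

*(ii) We have $\underline C\ge V$ if some real $z$ satisfies*
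$$\sum_{k\ne j}\frac{(z-a_k)^2}{w_k^2}\le1. \tag{12}$$

*Proof.* Fix $\epsilon\in(0,1)$ and $0<\delta<\min\{\epsilon s/(2K),\min_k\tau_k\}$. Put $\eta'=(1-\epsilon)\eta$ and $p=(1+\max_kA_k)/2$. Let $P$ be the Gaussian instance with
$$\mu_j=p,\qquad \mu_k=p-A_k-(a_k+w_k)\eta'\quad(k\ne j).$$
For $k\ne j$, obtain $P_k$ from $P$ by lowering $\mu_j$ by $a_k\eta'$ and raising $\mu_k$ by $w_k\eta'$. For large $T$, all these means lie in $[0,1]$, and $j$ is optimal in each instance. Arm $k$ is protected under $P_k$, since there $G_k=0$.

In both parts we will show that every fair policy satisfies
$$P\big(N_k(T)\ge(\tau_k-\delta)T\text{ for all }k\ne j\big)\to1. \tag{13}$$
By (2), its regret under $P$ is then at least $(1-o(1))\,\eta'T\sum_{k\ne j}(\tau_k-\delta)(a_k+w_k)$. Letting $\delta\to0$ and then $\epsilon\to0$ proves the lemma.

*Part (i).* Let $\sigma$ be the first round $t$ in which $\tau_kt-N_k(t)\ge\delta T$ for some $k\ne j$, or $T$ if there is none. Let $E_k$ be the event that this inequality holds for arm $k$ at time $\sigma$. Fairness and Markov's inequality give $P_k(E_k)\le D/(\delta T)=e^{-L}/\delta$.

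On $E_k$ we have $N_k(\sigma)\le\tau_kT$. At time $\sigma$, every arm other than $j$ has deficit at most $\delta T+1$. Hence, for large $T$,
$$N_j(\sigma)=s\sigma+\sum_{l\ne j}\big(\tau_l\sigma-N_l(\sigma)\big)\le(s+2K\delta)T.$$
Since $a_k^2\le1/s$, the pair $(P,P_k)$ has $I\le(1-\epsilon)^2(1+2K\delta/s)\le1-\epsilon$ on $E_k$. Lemma B.1 gives $P(E_k)\to0$ for each $k$, which implies (13).

*Part (ii).* Let $Q$ agree with $P$, except that the $i$th reward of arm $j$ has mean $p-z\eta'$ whenever $i>(s+\delta)T$. Define
$$d_k=\big(\tau_k-N_k(T)/T\big)^+,\qquad d=\sum_{k\ne j}d_k.$$
Counting rounds gives $N_j(T)\le(s+d)T$. A history with $d<\delta$ therefore contains no modified reward, and has the same density under $P$ and $Q$. Thus
$$P(d<\delta)=Q(d<\delta). \tag{14}$$

By (12), we can choose $q_k\ge(z-a_k)^2/w_k^2$ with $\sum_{k\ne j}q_k=1$. Let
$$E_k=\Big\{d\ge\delta,\ \ d_k\ge\Big((1-\epsilon)q_k+\frac{\epsilon}{K-1}\Big)d\Big\}.$$
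The coefficients of $d$ sum to one, so these events cover $\{d\ge\delta\}$. On $E_k$ we have $d_k\ge\epsilon\delta/K$. Terminal fairness gives $P_k(E_k)\le Ke^{-L}/(\epsilon\delta)$.

Now apply Lemma B.1 to $(Q,P_k)$ with $\sigma=T$. These environments differ only on arms $j$ and $k$. Once $\delta T\ge1$, arm $j$ supplies at most $(s+\delta)T$ unmodified rewards and at most $dT$ modified ones. On $E_k$, arm $k$ supplies exactly $(\tau_k-d_k)T$ rewards, and
$$dq_k-d_k\le\frac{\epsilon}{1-\epsilon}\,d_k\le\frac{\epsilon}{1-\epsilon}\,\tau_k.$$
Consequently, on $E_k$,
$$\begin{aligned}
I&\le(1-\epsilon)^2\big[(s+\delta)a_k^2+d(z-a_k)^2+(\tau_k-d_k)w_k^2\big]\\
&\le(1-\epsilon)^2\Big[1+\frac\delta s+(dq_k-d_k)w_k^2\Big]\\
&\le(1-\epsilon)^2\Big[1+\frac\delta s+\frac{\epsilon}{1-\epsilon}\Big]\le1-\frac\epsilon2.
\end{aligned}$$
Hence $Q(E_k)\to0$ for each $k$, so $Q(d<\delta)\to1$. Together with (14), this proves (13). ∎

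**Proof of Theorem 4.2.** Choose $j$ with $C_j=C(\tau)$, and write $s=s_j$ and $b_k=b_{jk}$. Set
$$a_k=\frac1{sb_k},\qquad w_k=\frac1{\tau_kb_k}. \tag{15}$$
Then $sa_k^2+\tau_kw_k^2=1$ and $a_k+w_k=b_k$, so $V=C(\tau)$. Lemma B.2(i) gives the lower bound, and Theorem 4.1 gives the upper bound. ∎

**Proof of Theorem 4.3.** Theorem 4.1 gives $\overline C\le C(\tau)$. Keep the same $j$, and take $z=a_k=(2s)^{-1/2}$ and $w_k=(2\tau_k)^{-1/2}$. Then (12) holds and $a_k+w_k\ge b_k/\sqrt2$. Lemma B.2(ii) gives $\underline C\ge C(\tau)/\sqrt2$.

For the three cases of equality, it suffices to verify (12) for the choice (15).

(a) Put $u=s^{-1/2}<b_k$, so that $a_k=u^2/b_k$ and $w_k=(b_k^2-u^2)/b_k$. Take $z=\max_ka_k<u$. Then
$$0\le\frac{z-a_k}{w_k}<\frac{u-a_k}{w_k}=\frac{u}{u+b_k}<\frac12.$$
One of the $K-1$ terms in (12) vanishes, so the sum is at most $(K-2)/4\le1$.

(b) All $a_k$ are equal, and we take $z$ to be their common value.

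(c) Take $z=0$. The sum is $\sum_{k\ne j}\tau_k^2/s^2\le(1-s)^2/s^2\le1$. ∎

## C Proof of the Tightness Results

We first reduce the construction of terminally fair policies to deterministic inequalities.

### C.1 Plans and Their Costs

Fix an arm $j$ and a nonnegative vector $h=(h_k)_{k\ne j}$. Arm $j$ will be the estimated best arm, and $h_k$ will estimate $G_k^+$ in units of about $\sqrt{2L/T}$. Write $s=s_j$ and $b_k=b_{jk}$. Put $\bar y_k=\tau_k$ if $h_k\le b_k$, and $\bar y_k=\tau_kb_k^2/h_k^2$ otherwise. Then
$$h_k\bar y_k\le\tau_k\min(h_k,b_k),\qquad h_k\sqrt{\bar y_k}=\sqrt{\tau_k}\,\min(h_k,b_k), \tag{16}$$
and
$$\frac1s+\frac1{\bar y_k}\le h_k^2\quad\text{if }h_k>b_k. \tag{17}$$

There are two kinds of *plan* for $(j,h)$. The *ordinary plan* is always available and has cost $\sum_{k\ne j}h_k\bar y_k\le C_j$.

For $j\ne1$, a *deferred plan* specifies a nonempty set $\mathcal B\subseteq[K]\setminus\{1,j\}$, numbers $v,z>0$, and numbers $y_k\in(0,\bar y_k]$ and $\theta_k$ for $k\in\{1\}\cup\mathcal B$. We require $h_k>0$ for these arms, $\theta_1\le0$, and $\theta_k\ge0$ for $k\in\mathcal B$. We also require
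$$\tau_1-y_1\ge v,\qquad\sum_{k\in\mathcal B}(\tau_k-y_k)\ge v, \tag{18}$$
$$h_k+\theta_kz\ge\sqrt{\frac{(1+\theta_k)^2}s+\frac{\theta_k^2}v+\frac1{y_k}}\qquad\text{for }k\in\{1\}\cup\mathcal B. \tag{19}$$
Its cost is $h_1y_1+\sum_{k\ne1,j}h_k\bar y_k$.

Condition (18) says that dismissing either arm 1 or the group $\mathcal B$ pays for an extra block of relative size $v$. Condition (19) will make both dismissals safe.

**Lemma C.1.** *If every pair $(j,h)$ has a plan of cost at most $c$, then $\overline C\le c$.*

*Proof.* Fix $\rho\in(0,1/4)$. Constants in this proof may also depend on $\rho$ and on the chosen plans. Put
$$T_0=\lceil\rho T\rceil,\qquad H=(1-2\rho)T,\qquad\ell=\log(4KT/D),\qquad\eta_1=\sqrt{2\ell/H}.$$

**The pilot stage.** Run Algorithm 1 with horizon $T_0$ and level $\ell$, and let $j=J_{T_0}$. For each arm $k\ne j$ that is still active, set
$$g_k=\frac{\max_{i\ne k}Z_{ik}(T_0)}{\eta_1T_0},\qquad h_k=\rho\big(\lfloor g_k/\rho\rfloor-2\big)^+.$$
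Set $h_k=0$ for dismissed arms. An active arm has not satisfied (4), so $g_k$ is bounded above by a constant. Thus $(j,h)$ lies in a finite set that does not depend on $T$ or on the instance. Fix a plan of cost at most $c$ for each element of this set.

**The main stage.** This stage uses only fresh rewards. Let $X$ be the average of the first $\lceil sH\rceil$ rewards of arm $j$. For a deferred plan, let $X'$ be the average of its next $\lceil vH\rceil$ rewards. Let $Y_k(y)$ be the average of the first $\lceil yH\rceil$ rewards of arm $k$. We regard all rewards as drawn in advance, so these averages are defined even when they are not observed. Put
$$\hat g_k(y)=\frac{X-Y_k(y)-A_k}{\eta_1},\qquad\hat z=\frac{X-X'}{\eta_1}.$$
The policy proceeds as follows.

1. Observe $X$.
2. If the plan is deferred, observe $Y_k(y_k)$ for $k\in\{1\}\cup\mathcal B$. If $\hat g_k(y_k)\ge h_k$ for all these arms, also observe $X'$. In that case, dismiss arm 1 if $\hat z\le z$, and dismiss all of $\mathcal B$ if $\hat z>z$.
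3. For each active $k\ne j$ with $h_k>b_k$, observe $Y_k(\bar y_k)$, and dismiss $k$ if $\hat g_k(\bar y_k)\ge h_k$.
4. Bring each active $k\ne j$ up to $m_k=n_k(T)-n_k(T_0)$ main-stage pulls. Give all remaining rounds to $j$.

**Feasibility.** Define $m_0$ and $m_j$ by the same formula. For large $T$, we have $m_k\ge\tau_kH+2$ for all arms, and $m_0+m_j\ge sH+1$. So no arm $k\ne j$ uses more than $m_k$ pulls, and the block defining $X$ fits into $m_0+m_j$ pulls. If $X'$ is observed, (18) shows that the arms dismissed in step 2 leave at least $vH+1$ pulls unused. Hence the policy always fits into $T$ rounds. Every arm $k$ that is never dismissed receives at least $n_k(T)\ge\tau_kT-1$ pulls.

**Fairness.** Condition on the pilot stage, and let $k\ne j$ be protected. Then $\hat z$ has mean zero, and $\hat g_k(y)$ has mean $(G_k-\Delta_j)/\eta_1\le0$. By the sign conditions on $\theta_k$, dismissal of $k$ in step 2 implies
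$$\hat g_k(y_k)+\theta_k\hat z\ge h_k+\theta_kz.$$
The left side equals $[(1+\theta_k)X-\theta_kX'-Y_k(y_k)-A_k]/\eta_1$. It has nonpositive mean, and is sub-Gaussian with variance proxy
$$\frac1{2\ell}\Big(\frac{(1+\theta_k)^2}s+\frac{\theta_k^2}v+\frac1{y_k}\Big).$$
By (19), the event has probability at most $e^{-\ell}$. In the same way, (17) bounds the probability of dismissal in step 3 by $e^{-\ell}$. Arm $j$ is not dismissed in the main stage.

Adding (6) for the pilot stage, a protected arm is dismissed with probability at most $2Ke^{-\ell}=D/(2T)$. Its expected terminal deficit is at most $1+D/2\le D$.

**Regret.** Use (10), counting main-stage pulls of $j$ as leader pulls and the other main-stage pulls as quota pulls. By Steps 2 and 3 of Appendix A, the pulls of the pilot stage contribute at most $C(\tau)\sqrt{2\ell T_0}+O(\sqrt T)$. By (7), the main-stage leader pulls contribute at most $T\,\mathbb E\Delta_j=O(\sqrt T)$.

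A main-stage dismissal of a protected arm $k$ requires $\hat g_k(y)>0$ for one of at most two values of $y$. This has probability at most $2e^{-c'T(G_k^-)^2}$ for a constant $c'>0$. Together with (6), this shows that the dismissal term in (10) is $O(\sqrt T)$.

It remains to bound $\mathbb E\sum_{k\ne j}G_k^+U_k'$, where $U_k'$ counts the main-stage pulls of $k$. Take $W$ from the pilot stage, and let
$$\chi=\frac{W}{\eta_1T_0}+\frac{\Delta_j}{\eta_1}.$$
Then $\mathbb E\chi=O(\ell^{-1/2})\to0$. By (8), every arm $k\ne j$ that survives the pilot stage satisfies
$$\frac{G_k^+}{\eta_1}\le h_k+3\rho+\chi,\qquad\text{and}\qquad\frac{G_k-\Delta_j}{\eta_1}\ge h_k+2\rho-\chi\ \text{ if }h_k>0.$$

On $\{\chi\le\rho\}$, each statistic $\hat g_k(y)$ used by the policy therefore has conditional mean at least $h_k+\rho$. These statistics and $\hat z$ have conditional variance $O(1/\ell)$, and $z>0$. So, with probability tending to one uniformly over instances, every comparison $\hat g_k(y)\ge h_k$ succeeds and, for a deferred plan, $\hat z\le z$.

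On that event, the definition of the cost gives $\sum_{k\ne j}h_kU_k'\le cT+O(1)$. This sum is always $O(T)$, because $h$ is bounded. Hence
$$\mathbb E\sum_{k\ne j}G_k^+U_k'\le\eta_1T\,(c+3\rho+o(1)).$$
Since $\ell/L\to1$, we obtain
$$\overline C\le\frac{c+3\rho}{\sqrt{1-2\rho}}+C(\tau)\sqrt\rho.$$
Let $\rho\to0$. ∎

### C.2 Seven or More Arms

**Proof of Theorem 4.4(a).** Put $m=K-2\ge5$ and $s=1/(401+4m)$. Take
$$\tau_1=400s,\qquad\tau_2=\dots=\tau_{K-1}=4s,\qquad\tau_K=c_0=s/2.$$
Arm $K$ has the unique smallest quota. For $j\ne K$, the ordinary plan therefore costs at most $C_j<C(\tau)$.

Let $j=K$, so that $s_j=s$. We first construct a deferred plan at $h=b$. Take $\mathcal B=\{2,\dots,K-1\}$, $r_1=1$, and $r_k=1/m$ for $k\in\mathcal B$. For a small $v>0$, set
$$z=\frac{0.995}{\sqrt s},\qquad\phi_k=b_kz-\frac1s,\qquad y_k=\tau_k-r_kv,\qquad\theta_k=v\phi_k.$$
Then (18) holds. We have
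$$s\phi_1=0.995\sqrt{401/400}-1<-0.0037,\qquad\frac{s\sqrt{r_1}}{\tau_1}=0.0025,$$
and, for $k\in\mathcal B$,
$$s\phi_k=0.995\sqrt{5/4}-1>0.1124,\qquad\frac{s\sqrt{r_k}}{\tau_k}\le\frac1{\sqrt{80}}<0.1119.$$
So the $\theta_k$ have the required signs, and $\phi_k^2>r_k/\tau_k^2$ for all $k<K$.

At $h=b$, the difference of the squares of the two sides of (19) is
$$(b_k+v\phi_kz)^2-\frac{(1+v\phi_k)^2}s-v\phi_k^2-\frac1{\tau_k-r_kv}=v\Big(\phi_k^2-\frac{r_k}{\tau_k^2}\Big)+O(v^2).$$
Fix $v$ so small that this difference, $y_k$, and $b_k+v\phi_kz$ are positive for all $k<K$. Then (19) and $y_k\le\bar y_k$ hold strictly at $h=b$.

By continuity, there is $\epsilon\in(0,b_1v/2)$ such that the same parameters form a deferred plan whenever $\max_k|h_k-b_k|\le\epsilon$. Its cost is at most
$$(b_1+\epsilon)(\tau_1-v)+\sum_{k\in\mathcal B}\tau_kb_k\le C(\tau)-b_1v/2.$$

If instead $|h_k-b_k|>\epsilon$ for some $k$, then $h_k\bar y_k\le\tau_kb_k^2/(b_k+\epsilon)$. The ordinary plan then costs at most $C(\tau)-\tau_kb_k\epsilon/(b_k+\epsilon)$.

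Thus every $(j,h)$ has a plan of cost at most one fixed $c<C(\tau)$. Apply Lemma C.1. ∎

### C.3 The Factor $\sqrt2$

**Proof of Theorem 4.4(b).** For a large integer $n$, take $K=n^5+2$ and
$$\tau_1=1-n^{-1}-n^{-4},\qquad\tau_2=\dots=\tau_K=n^{-6},\qquad c_0=n^{-4}-n^{-6}.$$
In this proof, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, uniformly in $(j,h)$. The integer $n$ will be fixed before Lemma C.1 is applied.

For $j=1$, the ordinary plan costs at most $C_1=(1+o(1))n^2$. Now let $j\ne1$. Then $s=n^{-4}$, and
$$n^2\le b_1=(1+o(1))n^2,\qquad n^3\le b_k=(1+o(1))n^3\quad(k\ne1,j).$$
In particular, $C(\tau)=(2+o(1))n^2$.

Let $\mathcal B$ consist of $n^4$ arms outside $\{1,j\}$ with the largest values of $h_k$. Put
$$x=\min\{1,\ h_1/n^2\},\qquad u=\min\Big\{1,\ \min_{k\in\mathcal B}h_k/n^3\Big\}.$$
By (16), arm 1 contributes at most $xb_1$ to the ordinary cost, and $\mathcal B$ contributes $O(n)$. Each remaining arm contributes at most $n^{-6}ub_k$. The ordinary cost is therefore at most $(x+u+o(1))n^2$. We use this plan if $x+u\le\sqrt2+\epsilon$.

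Suppose that $x+u>\sqrt2+\epsilon$. Then $x,u>0.4$. Take
$$v=n^{-3},\qquad z=(1-n^{-1/4})\,xn^2,\qquad y_1=\bar y_1/n,\qquad\theta_1=-1,$$
$$y_k=(1-1/n)\,\bar y_k,\qquad\theta_k=\sqrt{s/y_k}\qquad(k\in\mathcal B).$$
We check that this is a deferred plan for large $n$. Condition (18) holds because $\tau_1-y_1\ge(1-1/n)\tau_1\ge v$ and $\sum_{k\in\mathcal B}(\tau_k-y_k)\ge n^4\cdot n^{-7}=v$.

For $k=1$, the left side of (19) is $h_1-z\ge n^{-1/4}h_1$. We have $h_1^2\ge0.16\,n^4$, and (16) gives $h_1^2\bar y_1\ge0.16\,\tau_1n^4$. The right side is thus $\sqrt{n^3+n/\bar y_1}=O(n^{-1/2})\,h_1$, so (19) holds.

For $k\in\mathcal B$, multiply (19) by $\sqrt{y_k}$. By (16), the left side becomes
$$h_k\sqrt{y_k}+z\sqrt s\ge\sqrt{1-1/n}\;u+(1-n^{-1/4})\,x\ge\sqrt2+\epsilon-o(1).$$
The square of the right side becomes
$$\big(1+\sqrt{y_k/s}\big)^2+\frac sv+1\le(1+1/n)^2+1/n+1=2+o(1).$$
So (19) holds for these arms too.

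By (16), this plan costs at most $b_1/n+\sum_{k\ne1,j}\tau_kb_k=(1+o(1))n^2$. Hence every $(j,h)$ has a plan of cost at most $(\sqrt2+\epsilon+o(1))n^2$. For large $n$, this is at most $(1/\sqrt2+\epsilon)\,C(\tau)$. Fix such an $n$ and apply Lemma C.1. ∎

## D Proof of the Margin Bounds

**Proof of Theorem 4.5(a).** Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. We use the following inequality of Garivier et al. (2019). If Bernoulli instances $P$ and $P'$ differ only in arm $k$, with means $\mu_k$ and $\mu_k'$, then every event $E$ determined by the first $T$ rounds satisfies
$$\mathbb E_PN_k(T)\cdot\mathrm{kl}(\mu_k,\mu_k')\ge\mathrm{kl}\big(P(E),P'(E)\big)\ge P(E)\log\frac1{P'(E)}-\log2. \tag{20}$$

Put $x_k=\max\{\gamma,\sqrt{L_k/(\tau_kT)}\}\le\alpha$ and $p=1-2\alpha$. Let $P$ have means $\mu_j=p$ and $\mu_k=p-A_k-x_k$ for $k\ne j$. Then $G_k=x_k$ for $k\ne j$.

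Fix $k\ne j$, and obtain $P'$ by changing $\mu_k$ to $\mu_k'=p-A_k+\gamma\le p$. Under $P'$, arm $k$ has $A_k-\Delta_k=\gamma$. Both means lie in $[\alpha,1-\alpha]$, so
$$\mathrm{kl}(\mu_k,\mu_k')\le\frac{(x_k+\gamma)^2}{\mu_k'(1-\mu_k')}\le\frac{8x_k^2}\alpha.$$

Let $E=\{N_k(T)\le\tau_kT/2\}$. The fairness assumption gives $P'(E)\le2D/(\tau_kT)$. If $P(E)\ge1/2$, the right side of (20) is at least $L_k/2$, and hence $x_k\,\mathbb E_PN_k(T)\ge\alpha L_k/(16x_k)$. If $P(E)<1/2$, then $x_k\,\mathbb E_PN_k(T)\ge x_k\tau_kT/4\ge L_k/(4x_k)$.

Since $L_k/x_k=\min\{\sqrt{\tau_kTL_k},\,L_k/\gamma\}$, summing over $k\ne j$ and using (2) proves the claim. ∎

**Proof of Theorem 4.5(b).** Take
$$\ell=\min\Big\{\ell_0,\ \max\Big(\log(4K),\ \frac{\kappa^4\ell_0^2}{\gamma^2T}\Big)\Big\}.$$
If $\ell=\ell_0$, the deficit bound is Theorem 4.1(a). Otherwise, $2\gamma\sqrt{\ell T}/\kappa^2\ge\ell_0$ and $e^{-\ell}/T\le1/(4KT)\le e^{-\ell_0}$. By (6), an arm with $G_k\le-\gamma$ is then dismissed with probability at most $2Ke^{-\ell_0}=D/(2T)$. Its expected maximal deficit is at most $1+D/2\le D$. In both cases, the regret bound follows from (11). ∎
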